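# A Good Representation Suffices for Online RL under Partial Observability If You Can Query It on Imagined Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning (RL) in episodic environments whose observations and rewards may depend on the entire history. The learner is given a $d$-dimensional representation of histories in which the value of every conditional plan is approximately linear. The belief state of a partially observable Markov decision process (POMDP) is one example. In general, such a representation does not predict observations, and the optimal value function is not linear in it. We show that this assumption alone makes learning tractable. A computationally inefficient algorithm finds an $\varepsilon$-optimal history-dependent policy from $\tilde O(AH^5d^7/\varepsilon^2)$ episodes, where $A$ is the number of actions and $H$ is the horizon. The bound does not depend on the number of observations, and it needs no observability condition, model class or policy class. The algorithm evaluates the representation on histories that never occurred, and we prove that this is unavoidable: a learner that sees exact beliefs, but only along its own episodes, can need $e^{\Omega(d)}$ episodes.

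## 1 Introduction

An agent that cannot observe the state of its environment must act on a summary of what it has seen. Learning from scratch is then exponentially hard, even with few hidden states (Krishnamurthy et al., 2016). Often, however, a summary is supplied, for instance by a filter or a pretrained sequence model. The classical summary is the belief state, whose key property is that the value of any fixed conditional plan is linear in it (Smallwood and Sondik, 1973). Value-directed compression (Poupart and Boutilier, 2002) and reward-predictive state representations (Baisero and Amato, 2021) are built around this property. There is also evidence that trained sequence models encode beliefs linearly (Shai et al., 2024).

Du et al. (2020) asked whether a good representation suffices for sample-efficient RL. In fully observed problems the answer is yes when the dynamics are linear (Jin et al., 2020b), and also when only the action-values of all memoryless policies are linear (Weisz et al., 2023). We ask the same question under partial observability, where the optimal value is a maximum of many linear functions.

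Existing results do not answer it. Discretizing the representation and learning with aggregated states (Dong et al., 2019) costs exponentially many episodes in $d$. If the observation probabilities are also linear in the representation, the process over histories is a linear mixture MDP (Ayoub et al., 2020), but its dimension is proportional to the number of observations. Other polynomial bounds assume that short windows of observations are informative about the hidden state (Jin et al., 2020a; Liu et al., 2022; Uehara et al., 2022; Zhang et al., 2024), or that this state is revealed after the episode (Lee et al., 2023). They also depend on the number of observations or on the complexity of a supplied class of models, policies or value functions. To our knowledge, no bound polynomial in $(d,H,A,1/\varepsilon)$ alone was known, even for exact beliefs.

| What is linear in the representation | Representation seen only along episodes | Representation can be queried on any history |
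|---|---|---|
| Plan values and observation probabilities | Exponential (Theorem 6.1) | **Polynomial (Theorem 4.1)** |
| Plan values | Exponential (Theorem 6.1) | **Polynomial (Theorem 4.1)** |
| Values of open-loop action sequences | Exponential (Proposition 6.2) | Exponential (Proposition 6.2) |

*Table 1: Worst-case number of episodes when the number of observations is unrestricted.*

We prove such a bound (Theorem 4.1) and determine the other entries of Table 1. Three ingredients of the proof are adapted from Weisz et al. (2023): the use of a fixed default policy, the fact that functions dominated by the *range* have linear expectations, and the pairing of an optimistic guess of the parameter set with a matrix-valued consistency check. The main new ingredient is an estimator that gives each history its own linear regression problem, with all of these problems sharing the same data.

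Section 2 fixes notation, and Section 3 derives the structure behind the estimator. Section 4 presents the algorithm and its guarantee, whose proof is outlined in Section 5. Section 6 states the lower bounds, and Section 7 lists open questions. Complete proofs are in the appendices.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$, and let $\mathcal B(r)$ be the Euclidean ball of radius $r$ in $\mathbb R^d$. We write $\|x\|_V^2=x^\top Vx$, and $x\approx_\eta y$ if $|x-y|\le\eta$. Matrices carry the Frobenius inner product, so $\langle M,xy^\top\rangle=x^\top My$. The notation $\tilde O$ hides logarithmic factors.

An environment has a horizon $H$, actions $[A]$ and a set of observations $\mathcal O$. We take $\mathcal O$ finite to avoid measurability issues; its size enters no upper bound. The histories of stage $h$ form the set $\mathcal T_h=([A]\times\mathcal O)^{h-1}$, and each episode starts at the empty history $\emptyset$. Playing $a$ after history $\tau$ produces an observation and a reward $(O,R)\sim P(\tau,a)$, and the history becomes $\tau aO$. The kernel $P$ is unknown and arbitrary. We write $\mathbb E_{\tau,a}$ for expectation under $P(\tau,a)$.

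Rewards are nonnegative, and their sum over an episode is almost surely at most $1$. A history is *possible* if each of its observations has positive probability given what precedes it.

A *plan* for stage $h$ consists of an action together with a plan for stage $h+1$ for each observation. The only plan for stage $H+1$ is the empty one. Thus a plan reacts to everything observed after it starts, but not to the earlier history. For $\sigma=(a,(\sigma_o)_{o\in\mathcal O})$, its value at $\tau$ is
$$v(\tau,\sigma)=\mathbb E_{\tau,a}\big[R+v(\tau aO,\sigma_O)\big],$$
with $v=0$ at stage $H+1$. Let $v^\star(\tau)=\max_\sigma v(\tau,\sigma)$. A *policy* $\pi$ maps histories to actions. We write $\mathbb E_\pi$ for expectation over its episodes and $v^\pi$ for its expected total reward.

Let $q^0(\tau,a)$ be the value of playing $a$ and then always playing action $1$, and let $v^0(\tau)=q^0(\tau,1)$. Define the *advantage* $\Delta(\tau,a)=q^0(\tau,a)-q^0(\tau,1)$ and the *gain* $u^\star=v^\star-v^0$. The Bellman equation and a telescoping sum give
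$$u^\star(\tau)=\max_a\big\{\Delta(\tau,a)+\mathbb E_{\tau,a}u^\star(\tau aO)\big\},\qquad v^\pi-v^0(\emptyset)=\mathbb E_\pi\sum_{h=1}^H\Delta(\tau_h,a_h).\tag{1}$$

## 3 From linear plan values to linear regression

The learner is given a representation $\varphi:\bigcup_{h\le H}\mathcal T_h\to\mathcal B(1)$, which it can evaluate on any history. We set $\varphi=0$ on $\mathcal T_{H+1}$.

**Definition 3.1 (Plan-linearity).** Let $L\ge1$ and $\eta\ge0$. The representation is $(\eta,L)$-*plan-linear* if every plan $\sigma$ for every stage $h\in[H]$ has a parameter $\theta_\sigma\in\mathcal B(L)$ with
$$v(\tau,\sigma)\approx_\eta\langle\varphi(\tau),\theta_\sigma\rangle\qquad\text{for all possible }\tau\in\mathcal T_h.$$

Nothing is required at impossible histories, and the learner need not know which histories are possible.

For a first example, take a POMDP with $d$ hidden states. Here an action generates the next hidden state and the observation from a joint distribution, and the observation determines the reward. The belief is $(0,\sqrt d)$-plan-linear, with $\theta_\sigma$ listing the values of $\sigma$ from each hidden state. After rescaling and adjusting $L$, plan-linearity survives appending arbitrary coordinates and applying an unknown invertible linear map.

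For a second example, suppose that a POMDP has $d$ "live" states and any number of "dead" ones. Dead states pay no reward and never lead back to live states, but they emit arbitrarily complicated clutter. The $d$ posterior probabilities of the live states form a $(0,\sqrt d)$-plan-linear representation. In this case the law of the next observation need not even be a function of $\varphi(\tau)$.

**Problem 3.2.** Given a plan-linear representation with small $\eta$, find with probability $1-\delta$ a policy satisfying $v^\pi\ge v^\star(\emptyset)-\varepsilon$, using a number of episodes polynomial in $(d,H,A,L,1/\varepsilon,\log(1/\delta))$.

Treating histories as states does not reduce this to the fully observed problem. A memoryless policy of the resulting MDP can read the whole past, so its value is generally not linear in $\varphi$. Neither is $v^\star$.

We use instead the freedom of a plan to choose a different continuation for each observation. Following Weisz et al. (2023), define
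$$\operatorname{range}(\tau)=\max_\sigma v(\tau,\sigma)-\min_\sigma v(\tau,\sigma).$$
At possible histories, $0\le u^\star(\tau)\le\operatorname{range}(\tau)\le1$. The next lemma, proved in Appendix B, is a counterpart for plans of their admissible-realizability lemma.

**Lemma 3.3.** If $\varphi$ is $(\eta,L)$-plan-linear, there are matrices $M^\star_1,\dots,M^\star_H\in\mathbb R^{d\times d}$ with $\|M_h^\star\|_F\le2Ld$ and the following properties.

(a) For every possible $\tau\in\mathcal T_h$,
$$\operatorname{range}(\tau)-2\eta\le\|M_h^{\star\top}\varphi(\tau)\|\le\sqrt d\,(\operatorname{range}(\tau)+2\eta).$$

(b) For every $h<H$, every action $a$ and every function $g:\mathcal O\to\mathcal B(1)$, there is $w\in\mathcal B(2L\sqrt d)$ such that
$$\mathbb E_{\tau,a}\big[\varphi(\tau aO)^\top M^\star_{h+1}\,g(O)\big]\approx_{4\sqrt d\eta}\langle\varphi(\tau),w\rangle\qquad\text{for all possible }\tau\in\mathcal T_h.$$

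**Our approach.** Suppose that we want to estimate $\mathbb E_{\tau,a}u(\tau aO)$ for a function satisfying $0\le u\le\|M_{h+1}^{\star\top}\varphi\|$. We can write $u=\varphi^\top M^\star_{h+1}g$ for a function $g$ from histories to $\mathcal B(1)$. Now hold $\tau$ fixed inside $g$ and consider
$$\tau'\mapsto\mathbb E_{\tau',a}\big[\varphi(\tau'aO)^\top M^\star_{h+1}\,g(\tau aO)\big].$$
This function is approximately linear in $\varphi(\tau')$ by part (b), and at $\tau'=\tau$ it equals the quantity we want. We can therefore estimate it by least squares. A transition $(\tau_i,a,o_i)$ supplies the target $\varphi(\tau_iao_i)^\top M^\star_{h+1}g(\tau ao_i)$. Computing this target means grafting the observation $o_i$ onto $\tau$, which is where imagined histories enter.

By part (a), clipping an optimistic estimate of $u^\star$ at $\|M_h^{\star\top}\varphi\|$ costs at most $2\eta$. So optimistic dynamic programming on (1) would work if $M^\star$ were known. Our algorithm guesses it. When a guess is misleading, the resulting prediction errors yield a linear constraint that $M^\star$ satisfies and the guess violates.

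## 4 Algorithm

Algorithm 1 keeps two lists for each stage. The list $\mathcal C_h$ holds policies used to collect data at stage $h$, and $\mathcal Z_h$ holds constraints on the guess for $M_h^\star$. A *guess* is a sequence $M=(M_1,\dots,M_H)\in\mathbf M^H$, where $\mathbf M$ is a finite net of matrices. We set $M_{H+1}=0$.

Appendix A specifies $\mathbf M$, the batch size $n$, the confidence radius $\beta$, the tolerance $\kappa$ and the logarithmic factor $\iota=O(\log(2dHAL/(\varepsilon\delta)))$.

> **Algorithm 1: GRAFT**
>
> 1. Let all lists $\mathcal C_h$ and $\mathcal Z_h$ be empty. Draw a sample (Section 4.1).
> 2. Choose a guess $M$ that maximizes $\hat u_M(\emptyset)$ (Section 4.2), subject to $|\langle M_h,Z\rangle|\le2\kappa$ for all $h$ and all $Z\in\mathcal Z_h$.
> 3. Test the policy $\pi_M$ on $n$ new episodes, obtaining uncertainties $U_h$ and residuals $Z_h$ (Section 4.3).
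> 4. If $U_h>\iota$ for some $h$, append $\pi_M$ to $\mathcal C_h$ for one such $h$. Discard the sample, draw a new one, and go to step 2.
> 5. If $\langle M_h,Z_h\rangle>6d\sqrt\iota\,\kappa$ for some $h$, append $Z_h$ to $\mathcal Z_h$ for one such $h$, and go to step 2.
> 6. Return $\pi_M$.

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1)$, and let $\varphi$ be $(\eta,L)$-plan-linear with $\eta\le\varepsilon/(700Hd^2\iota^{3/2})$. With probability at least $1-\delta$, GRAFT stops after
$$O\!\left(\frac{AH^4d^5(Hd^2+L^2)\,\iota^5}{\varepsilon^2}\right)$$
episodes and returns a policy $\pi$ with $v^\pi\ge v^\star(\emptyset)-\varepsilon$.

For $L\le d$, which covers both POMDP examples above, the bound is $\tilde O(AH^5d^7/\varepsilon^2)$. Its dependence on $A$ and $\varepsilon$ is optimal up to logarithms, since $H=d=1$ is the multi-armed bandit problem (Mannor and Tsitsiklis, 2004).

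### 4.1 Samples and regression weights

A *sample* consists of one dataset $\mathcal D_{ha}$ for each stage $h$ and action $a$, with different datasets collected from separate episodes. For each $\pi\in\mathcal C_h$, we run $n$ episodes that follow $\pi$ for $h-1$ steps, play $a$, and then always play action $1$. Episode $i$ contributes its stage-$h$ history $\tau_i$, the next observation $o_i$, and the total reward $G_i$ from stage $h$ on.

A stored policy never changes: it keeps the data from which it was computed. Replaying stored policies to obtain independent data is a known device (Agarwal et al., 2020; Golowich and Moitra, 2024).

For $\tau\in\mathcal T_h$, with sums ranging over $\mathcal D_{ha}$, define
$$\Lambda_{ha}=\iota I+\sum_i\varphi(\tau_i)\varphi(\tau_i)^\top,\qquad c_i(\tau,a)=\varphi(\tau)^\top\Lambda_{ha}^{-1}\varphi(\tau_i),$$
$$\hat q^0(\tau,a)=\sum_ic_i(\tau,a)G_i,\qquad b(\tau)=\max_a\|\varphi(\tau)\|_{\Lambda_{ha}^{-1}}\le1.$$

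### 4.2 Optimistic gains

Fix a guess $M$. Set $\hat u_M=0$ and $g_M=0$ on $\mathcal T_{H+1}$. For $h=H,\dots,1$ and $\tau\in\mathcal T_h$, define
$$\begin{aligned}
\hat F_M(\tau,a)&=\sum_{i\in\mathcal D_{ha}}c_i(\tau,a)\,\varphi(\tau_iao_i)\,g_M(\tau ao_i)^\top,\\
\hat y_M(\tau,a)&=\hat q^0(\tau,a)-\hat q^0(\tau,1)+\langle M_{h+1},\hat F_M(\tau,a)\rangle+3\beta b(\tau),\\
\hat u_M(\tau)&=\min\Big\{\|M_h^\top\varphi(\tau)\|,\ \max\big\{0,\max_a\hat y_M(\tau,a)\big\}\Big\},\\
g_M(\tau)&=\hat u_M(\tau)\,M_h^\top\varphi(\tau)\big/\|M_h^\top\varphi(\tau)\|^2.
\end{aligned}$$
We take $g_M(\tau)=0$ if the denominator vanishes. Let $F_M(\tau)=\varphi(\tau)g_M(\tau)^\top$. By construction,
$$\|g_M(\tau)\|\le1\qquad\text{and}\qquad\langle M_h,F_M(\tau)\rangle=\hat u_M(\tau).\tag{2}$$

Call a history *active* if $\hat u_M$ is positive at it and at all its prefixes. At an active history, the policy $\pi_M$ plays the smallest maximizer of $\hat y_M(\tau,\cdot)$. Elsewhere it plays action $1$. In other words, it switches to the default for good as soon as it sees nothing to gain.

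### 4.3 Testing a guess

Let $(\tau_h^j,a_h^j)_h$, for $j\in[n]$, be the episodes of step 3. Let $\chi_h^j$ be the indicator that $\tau_h^j$ is active. The test computes
$$U_h=\sum_{j=1}^nb(\tau_h^j)^2\quad(h\le H),\qquad Z_{h+1}=\frac1n\sum_{j=1}^n\chi_h^j\big(\hat F_M(\tau_h^j,a_h^j)-F_M(\tau_{h+1}^j)\big)\quad(h<H).$$
We set $Z_1=0$. A large $U_h$ means that $\pi_M$ reaches features that the data cover poorly. The number $\langle M_h,Z_h\rangle$ is the average amount by which the regression overpredicts $\hat u_M$ at stage $h$. Storing the whole matrix $Z_h$ lets us apply the same test to every other guess.

## 5 Proof overview

Appendix C contains the proof of Theorem 4.1. For a fixed history, the regression at stage $h$ is accurate with overwhelming probability, because $g_M$ at stage $h+1$ depends only on the data of later stages. A union bound over histories would introduce $|\mathcal O|$. We avoid it by averaging over the histories of uniformly random play, which dominates every policy up to a factor $A^H$ (Lemma C.1). The use of a finite sample in place of a large observation space is related to randomized planning with a known model or simulator (Rust, 1997; Kearns et al., 2002; Lim et al., 2020).

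It follows that the net point closest to $M^\star$ satisfies every stored constraint (Lemma C.3). Each append to a list doubles a determinant, so the lists stay short (Lemma C.4). For $\mathcal Z_h$, this is an elimination argument of the kind used by Jiang et al. (2017). Finally, $\hat u_M(\emptyset)$ is nearly an upper bound on the optimal gain (Lemma C.5). Once both checks pass, it is also nearly a lower bound on the gain of $\pi_M$ (Lemma C.6).

## 6 Lower bounds

Call a learner *passive* if its only access to $\varphi$ is to be shown $\varphi(\tau_h)$ for the current history at each step. It still sees all observations and rewards, and the policy it returns has the same access.

**Theorem 6.1.** For every positive multiple $k$ of $4$, there is a family of POMDPs with $d=2k$ hidden states, two actions and horizon $5k/4+1$ for which the following holds when $\varphi$ is the exact belief. Any passive learner that uses at most $e^{k/32}/100-1$ episodes has expected suboptimality at least $0.15$ on some member of the family.

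In particular, running an RL algorithm with the belief as its state cannot solve Problem 3.2, whatever function class it uses. Zhang and Jiang (2025) prove a related separation for off-policy evaluation, where the restriction concerns queries to the target policy.

Representations are often trained only to predict the rewards of fixed action sequences (Lehnert and Littman, 2020). A combination lock shows that this is not enough.

**Proposition 6.2.** For every $H\ge2$, there is a family of environments with two actions, three observations and a common known representation of dimension $3$, in which every open-loop plan has an exactly linear value. Any learner that uses $T$ episodes has expected suboptimality at least $\frac12-(T+1)2^{-H}$ on some member of the family.

Both results are proved in Appendix D.

## 7 Future work

We have not optimized the exponents of $d$ and $H$. Evaluating $\pi_M$ takes time exponential in $H$. Since planning in a known POMDP is already PSPACE-hard (Papadimitriou and Tsitsiklis, 1987), the natural computational question is whether polynomially many calls to a planner suffice.

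Definition 3.1 includes plans that react to irrelevant parts of an observation. If a known preprocessing step removes those parts, the theorem can be applied to the processed observations. It would be useful to learn that step. Finally, the observation in Theorem 6.1 depends on both the old and the new hidden state. We do not know whether passive access to exact beliefs suffices when it depends only on the new one.

## A Parameters of Algorithm 1 and standard tools

Let $X=2dHAL/(\varepsilon\delta)$. For an absolute constant $C$ fixed below, set
$$\iota=\lceil C\log X\rceil,\qquad\beta=12\sqrt{d\iota(Hd^2+L^2)},\qquad n=\big\lceil(30Hd\beta\iota/\varepsilon)^2\big\rceil,$$
$$N=nd\iota,\qquad\kappa=\beta\sqrt{\iota/n},\qquad\eta_0=\beta/(2\sqrt N).$$
Rounding at most doubles $n$, so $\eta_0\ge\varepsilon/(85Hd^{3/2}\iota^{3/2})$. Together with the assumption on $\eta$, the definitions give
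$$\kappa\le\frac{\varepsilon}{30Hd\sqrt\iota},\qquad8\sqrt d\,\eta\le\eta_0\le\frac\kappa2.\tag{3}$$

Let $\mathbf M$ be a maximal $(\eta_0/2)$-separated subset of the Frobenius ball of radius $2Ld$, chosen to contain $0$. It is an $(\eta_0/2)$-net of size at most $(1+8Ld/\eta_0)^{d^2}$. Since $0\in\mathbf M$, step 2 is always feasible.

The quantities $n$, $N$, $1/\kappa$ and $1/\eta_0$ are bounded by polynomials in $(X,\iota)$ whose coefficients and degrees do not depend on $C$. Any fixed polynomial in $(X,\iota)$ is below $e^{\iota/8}$ for all $X\ge2$ once $C$ is large enough. We use this for finitely many polynomials, each time saying "by the choice of $C$". In particular, $\iota\ge8$ and $|\mathbf M|\le e^{d^2\iota}$.

We use three standard results.

* **John's theorem** (John, 1948). If $K\subset\mathbb R^d$ is compact, convex and symmetric about $0$, some matrix $M$ satisfies $d^{-1/2}M\mathcal B(1)\subseteq K\subseteq M\mathcal B(1)$. If $K$ is not full-dimensional, apply the theorem within its span.
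* **Hoeffding's inequality.** For independent $Y_i\in[-B,B]$ and a fixed vector $c$, we have $|\sum_ic_i(Y_i-\mathbb EY_i)|\le B\|c\|\sqrt{2t}$ with probability at least $1-2e^{-t}$.
* **Matrix Chernoff bound** (Tropp, 2012). Let $W_i$ be independent $d\times d$ matrices with $0\preceq W_i\preceq rI$ and $\sum_i\mathbb EW_i=I$. Then $\sum_iW_i\succeq I/2$ with probability at least $1-de^{-1/(8r)}$.

## B Proof of Lemma 3.3

Let $K_h$ be the convex hull of the vectors $\theta_\sigma-\theta_{\sigma'}$, where $\sigma$ and $\sigma'$ range over the finitely many plans for stage $h$. This is a symmetric polytope contained in $\mathcal B(2L)$. Let $M_h^\star$ be given by John's theorem. Its operator norm is at most $2L\sqrt d$, so its Frobenius norm is at most $2Ld$.

For a possible $\tau\in\mathcal T_h$, Definition 3.1 gives $\max_{z\in K_h}\langle\varphi(\tau),z\rangle\approx_{2\eta}\operatorname{range}(\tau)$. The same maximum over $M_h^\star\mathcal B(1)$ equals $\|M_h^{\star\top}\varphi(\tau)\|$. The two inclusions in John's theorem now give (a).

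For (b), each vector $d^{-1/2}M^\star_{h+1}g(o)$ lies in $K_{h+1}$. Hence, for each $o$, there is a random pair $(\sigma_o,\sigma'_o)$ of plans with
$$\mathbb E[\theta_{\sigma_o}-\theta_{\sigma'_o}]=d^{-1/2}M^\star_{h+1}g(o).$$
Draw these pairs independently and form the stage-$h$ plans $\rho=(a,(\sigma_o)_o)$ and $\rho'=(a,(\sigma'_o)_o)$. They have the same first action, so their first rewards cancel. For every outcome of the draw and every possible $\tau\in\mathcal T_h$,
$$\begin{aligned}
\langle\varphi(\tau),\theta_\rho-\theta_{\rho'}\rangle&\approx_{2\eta}\mathbb E_{\tau,a}\big[v(\tau aO,\sigma_O)-v(\tau aO,\sigma'_O)\big]\\
&\approx_{2\eta}\mathbb E_{\tau,a}\langle\varphi(\tau aO),\theta_{\sigma_O}-\theta_{\sigma'_O}\rangle.
\end{aligned}$$
Average over the draw and multiply by $\sqrt d$. This proves (b) with $w=\sqrt d\,\mathbb E[\theta_\rho-\theta_{\rho'}]$. ∎

## C Proof of Theorem 4.1

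Let $M_h^\circ\in\mathbf M$ be within $\eta_0/2$ of $M_h^\star$. We call $M^\circ$ the *correct guess*. By Lemma 3.3(a) and (3),
$$u^\star(\tau)-\eta_0\le\|M_h^{\circ\top}\varphi(\tau)\|\le2\sqrt d\qquad\text{for all possible }\tau\in\mathcal T_h.\tag{4}$$
Also, Lemma 3.3(b) holds for $M^\circ$ with error at most $4\sqrt d\,\eta+\eta_0/2\le\eta_0$.

### C.1 Accuracy of the regressions

Given a sample, call a possible history $\tau\in\mathcal T_h$, $h\le H$, *accurate* if for every action $a$ and every guess $M$,
$$|\hat q^0(\tau,a)-q^0(\tau,a)|\le\beta b(\tau)+\eta_0,\tag{5}$$
$$\big|\big\langle M^\circ_{h+1},\ \hat F_M(\tau,a)-\mathbb E_{\tau,a}F_M(\tau aO)\big\rangle\big|\le\beta b(\tau)+\eta_0.\tag{6}$$
Note that (6) pairs the correct guess with matrices built from an arbitrary guess. Define
$$\Sigma_h=\iota I+n\sum_{\pi\in\mathcal C_h}\mathbb E_\pi\big[\varphi(\tau_h)\varphi(\tau_h)^\top\big].$$
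The sample is *good* if:

* **(S1)** under every policy, an episode contains an inaccurate history with probability at most $e^{-\iota/2}$;
* **(S2)** $\Lambda_{ha}\succeq\Sigma_h/2$ for all $h$ and $a$.

**Lemma C.1.** Condition on everything before a sample is drawn, and suppose that $|\mathcal C_h|\le d\iota$ for all $h$. The sample is good with probability at least $1-2HAd\,e^{-\iota/8}$.

*Proof.* Each dataset has at most $N$ points. Fix a possible $\tau\in\mathcal T_h$, an action $a$ and a guess $M$. Inequality (6) is trivial for $h=H$, so first suppose $h<H$.

Condition on the datasets of stages after $h$ and on the histories $\tau_i$ in $\mathcal D_{ha}$. This fixes the weights $c_i=c_i(\tau,a)$ and the function $g(o)=g_M(\tau ao)\in\mathcal B(1)$. The observations $o_i$ remain independent, with laws given by $P(\tau_i,a)$. Put
$$Y_i=\varphi(\tau_iao_i)^\top M^\circ_{h+1}g(o_i),\qquad f(\tau')=\mathbb E_{\tau',a}\big[\varphi(\tau'aO)^\top M^\circ_{h+1}g(O)\big].$$
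The left side of (6) equals $|\sum_ic_iY_i-f(\tau)|$. We have $\mathbb EY_i=f(\tau_i)$. Since $\tau_iao_i$ is a possible history, (4) gives $|Y_i|\le2\sqrt d$. By Lemma 3.3(b), some $w\in\mathcal B(2L\sqrt d)$ satisfies $f\approx_{\eta_0}\langle\varphi,w\rangle$ on the possible histories of stage $h$.

The definition of the weights gives
$$\|c\|\le\|\varphi(\tau)\|_{\Lambda_{ha}^{-1}}\le b(\tau),\qquad\sum_ic_i\varphi(\tau_i)=\varphi(\tau)-\iota\Lambda_{ha}^{-1}\varphi(\tau).$$
Using Cauchy–Schwarz and $\Lambda_{ha}\succeq\iota I$, we obtain
$$\Big|\sum_ic_if(\tau_i)-f(\tau)\Big|\le b(\tau)\big(2L\sqrt{d\iota}+\eta_0\sqrt N\big)+\eta_0.$$
Hoeffding's inequality with $t=3Hd^2\iota$ shows that, with probability at least $1-2e^{-3Hd^2\iota}$,
$$\Big|\sum_ic_i(Y_i-f(\tau_i))\Big|\le b(\tau)\sqrt{24Hd^3\iota}.$$
Now $\eta_0\sqrt N=\beta/2$ and $2L\sqrt{d\iota}+\sqrt{24Hd^3\iota}\le\beta/2$, so (6) follows. The same argument proves (5) for every $h\le H$, using $Y_i=G_i$ and $f=q^0(\cdot,a)$, which is the value of a plan.

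There are at most $2Ae^{Hd^2\iota}$ inequalities to check at $\tau$. So each fixed possible history is inaccurate with probability at most $4Ae^{-2H\iota}$.

Given the sample, let $p$ be the probability that a new episode with uniformly random actions contains an inaccurate history. The law of this episode does not depend on the sample, so $\mathbb Ep\le4HAe^{-2H\iota}$. Under any policy, the probability of a complete history is at most $A^H$ times its probability under random actions. Thus the probability in (S1) is at most $A^Hp$, simultaneously for all policies. By the choice of $C$,
$$\mathbb E[A^Hp]\le(4HA^2)^He^{-2H\iota}\le e^{-\iota}.$$
Markov's inequality shows that (S1) fails with probability at most $e^{-\iota/2}$.

For (S2), write $\Sigma_h^{-1/2}\Lambda_{ha}\Sigma_h^{-1/2}$ as the sum of $\iota$ copies of $\Sigma_h^{-1}$ and one independent rank-one term per data point. Each term has norm at most $1/\iota$, and their expectations sum to $I$. The matrix Chernoff bound and a union bound over $(h,a)$ show that (S2) fails with probability at most $HAd\,e^{-\iota/8}$. ∎

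### C.2 The correct guess passes the tests

A test of $\pi=\pi_M$ is *good* if:

* **(T1)** all histories $\tau_h^j$ with $h\le H$ are accurate;
* **(T2)** $U_h\le2n\,\mathbb E_\pi b(\tau_h)^2+\iota/2$ for all $h\le H$;
* **(T3)** for all $h<H$,
$$\Big|\frac1n\sum_j\chi_h^j\big\langle M^\circ_{h+1},\ \mathbb E_{\tau_h^j,a_h^j}F_M(\tau_h^ja_h^jO)-F_M(\tau_{h+1}^j)\big\rangle\Big|\le\frac\kappa2;$$
* **(T4)** $\frac1n\sum_j\sum_h\Delta(\tau_h^j,a_h^j)\le v^\pi-v^0(\emptyset)+H\kappa$.

**Lemma C.2.** Condition on everything before a test, and suppose that the current sample is good. The test is good with probability at least $1-(n+5H)e^{-\iota/2}$.

*Proof.* The test episodes are independent. By (S1), condition (T1) fails with probability at most $ne^{-\iota/2}$.

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{U_h}\le\exp(2n\,\mathbb E_\pi b(\tau_h)^2)$. By Markov's inequality, (T2) fails with probability at most $He^{-\iota/2}$.

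For (T3), condition on the stage-$h$ histories. By (2) and (4), the variables $\langle M^\circ_{h+1},F_M(\tau^j_{h+1})\rangle$ are bounded by $2\sqrt d$ in absolute value. Hoeffding's inequality bounds the deviation by $\sqrt{8d\iota/n}\le\kappa/2$, except with probability $2e^{-\iota}$ for each $h$.

For (T4), use (1) and $|\sum_h\Delta(\tau_h^j,a_h^j)|\le H$. The deviation is at most $H\sqrt{2\iota/n}\le H\kappa$, except with probability $2e^{-\iota}$. ∎

In Lemmas C.3–C.6, we assume that all samples and tests up to the moment in question are good.

**Lemma C.3.** The correct guess is feasible in step 2.

*Proof.* A residual $Z_{h+1}$ is stored only if its test has $U_h\le\iota$. In that case, Cauchy–Schwarz gives
$$\frac1n\sum_j\beta b(\tau_h^j)\le\beta\sqrt{\iota/n}=\kappa.\tag{7}$$
Add and subtract $\mathbb E_{\tau_h^j,a_h^j}F_M(\tau_h^ja_h^jO)$ in the definition of $Z_{h+1}$. Then (T1), (6), (7) and (T3) yield
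$$|\langle M^\circ_{h+1},Z_{h+1}\rangle|\le\kappa+\eta_0+\kappa/2\le2\kappa.\qquad∎$$

### C.3 Length of the lists

**Lemma C.4.** For every $h$, we have $|\mathcal C_h|<d\iota$ and $|\mathcal Z_h|<d^2\iota$.

*Proof.* Suppose that $\pi$ is appended to $\mathcal C_h$. Then $U_h>\iota$, so (T2) gives $n\,\mathbb E_\pi b(\tau_h)^2>\iota/4$. By (S2),
$$n\,\mathbb E_\pi\|\varphi(\tau_h)\|^2_{\Sigma_h^{-1}}>\iota/8\ge1.$$
Since $\det(I+W)\ge1+\operatorname{tr}W$ for $W\succeq0$, the append at least doubles $\det\Sigma_h$. After $d\iota$ appends we would have $2^{d\iota}\le(1+N)^d$, which is false by the choice of $C$.

Next, suppose that $\mathcal Z_h$ receives $K=d^2\iota$ matrices $Z^1,\dots,Z^K$, produced by the guesses $M^1,\dots,M^K$. Regard matrices as vectors in $\mathbb R^{d^2}$ and put $D^k=M_h^k-M_h^\circ$, so that $\|D^k\|\le4Ld$. Steps 2 and 5 and Lemma C.3 give
$$|\langle D^k,Z^l\rangle|\le4\kappa\quad(l<k),\qquad\langle D^k,Z^k\rangle>6\sqrt K\kappa-2\kappa\ge4\sqrt K\kappa.$$
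Let $\mu=(\kappa/(Ld))^2$ and $V_k=\mu I+\sum_{l<k}Z^l(Z^l)^\top$. Then $\|D^k\|_{V_k}^2\le16k\kappa^2\le16K\kappa^2$. Cauchy–Schwarz gives $\|Z^k\|_{V_k^{-1}}>1$, and hence $\det V_{k+1}>2\det V_k$.

Every regression has $\sum_i|c_i|\le\sqrt N$, so $\|Z^l\|\le\sqrt N+1\le2\sqrt N$. It follows that $2^K\le(1+4KN/\mu)^{d^2}$, that is, $2^\iota\le1+4KN/\mu$. This is again false by the choice of $C$. ∎

### C.4 Optimism

**Lemma C.5.** The guess chosen in step 2 satisfies $\hat u_M(\emptyset)\ge u^\star(\emptyset)-3H\eta_0-e^{-\iota/2}$.

*Proof.* By Lemma C.3, it suffices to prove this for $M=M^\circ$. On possible histories, define $\ell=\max\{u^\star-\hat u_{M^\circ},0\}\in[0,1]$. Let $\pi^\star$ be a policy that attains the maximum in (1) at each of them.

Take an accurate $\tau$ and let $a=\pi^\star(\tau)$. Applying (5) twice, then (6) and (2), we get
$$\begin{aligned}
\hat y_{M^\circ}(\tau,a)&\ge\Delta(\tau,a)+\mathbb E_{\tau,a}\hat u_{M^\circ}(\tau aO)-3\eta_0\\
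&\ge u^\star(\tau)-\mathbb E_{\tau,a}\ell(\tau aO)-3\eta_0.
\end{aligned}$$
By (4), the level at which $\hat u_{M^\circ}(\tau)$ is clipped is at least $u^\star(\tau)-\eta_0$. Therefore $\ell(\tau)\le\mathbb E_{\tau,a}\ell(\tau aO)+3\eta_0$.

Unroll this inequality along $\pi^\star$. Stop at stage $H+1$, where $\ell=0$, or at the first inaccurate history, where $\ell\le1$. By (S1), we obtain $\ell(\emptyset)\le3H\eta_0+e^{-\iota/2}$. ∎

### C.5 Value of the returned policy

**Lemma C.6.** If $\pi=\pi_M$ is returned, then $\hat u_M(\emptyset)\le v^\pi-v^0(\emptyset)+H\kappa(7+6d\sqrt\iota)$.

*Proof.* Fix an episode $j$ of the last test. Its active stages form an initial segment, and $\hat u_M=0$ at the first history after this segment. At an active history, $\hat u_M(\tau_h^j)\le\hat y_M(\tau_h^j,a_h^j)$. Using (2), (T1) and (5),
$$\begin{aligned}
\hat u_M(\emptyset)&=\sum_h\chi_h^j\big(\hat u_M(\tau_h^j)-\hat u_M(\tau_{h+1}^j)\big)\\
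&\le\sum_h\chi_h^j\Big(\Delta(\tau_h^j,a_h^j)+5\beta b(\tau_h^j)+2\eta_0+\big\langle M_{h+1},\hat F_M(\tau_h^j,a_h^j)-F_M(\tau_{h+1}^j)\big\rangle\Big).
\end{aligned}$$
At inactive stages the action is $1$, so $\Delta=0$. We may therefore drop the indicator from the first term.

Now average over $j$. By (T4), the first term contributes at most $v^\pi-v^0(\emptyset)+H\kappa$. Since step 4 did not trigger, (7) bounds the second by $5H\kappa$. By (3), the third contributes at most $H\kappa$. The last equals $\sum_{h<H}\langle M_{h+1},Z_{h+1}\rangle$, which is at most $6Hd\sqrt\iota\,\kappa$ because step 5 did not trigger. ∎

*Proof of Theorem 4.1.* Every iteration that does not return appends to a list. By Lemma C.4, as long as all samples and tests are good, there are at most $2Hd^2\iota$ tests and at most $Hd\iota$ samples, and the hypothesis of Lemma C.1 holds. Summing the conditional probabilities of a first failure, some sample or test is bad with probability at most
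$$2Hd^2\iota\,(2HAd+n+5H)\,e^{-\iota/8}\le\delta,$$
by the choice of $C$.

Suppose that no failure occurs. A sample uses at most $HAN$ episodes and a test uses $n$. The total is $O(AH^2d^2\iota^2n)$, which is the stated bound. Finally, $e^{-\iota/2}\le\varepsilon/2$ by the choice of $C$, so Lemmas C.5 and C.6 and (3) give
$$v^\star(\emptyset)-v^\pi\le H\kappa\big(8.5+6d\sqrt\iota\big)+e^{-\iota/2}\le15Hd\sqrt\iota\,\kappa+\varepsilon/2\le\varepsilon.\qquad∎$$

## D Deferred proofs for Section 6

### D.1 Proof of Theorem 6.1

**A code.** Let $m=k/4$. Given $\gamma_1,\dots,\gamma_m\in\{\pm1\}^k$, let $\mathcal K$ be the group they generate under coordinatewise multiplication. Let $\mathcal K^\perp$ be the family of nonempty sets $S\subseteq[k]$ with $\prod_{l\in S}\gamma_{t,l}=1$ for every $t$. If the generators are uniformly random, each nonempty $S$ belongs to $\mathcal K^\perp$ with probability $2^{-m}$. We can therefore fix generators for which
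$$\sum_{S\in\mathcal K^\perp}16^{-|S|}\le2^{-m}(17/16)^k\le e^{-k/10}.\tag{8}$$

**The environments.** Let $W=\lceil e^{k/16}\rceil$. An environment is indexed by a secret $s^\star\in\{\pm1\}^k$ and a bijection $\Gamma$ from $[k]^k\times\mathcal K\times[W]$ onto a fixed set of tokens. The hidden state is a pair $(j,x)\in[k]\times\{\pm1\}$. Initially $j$ is uniform and $x=1$. The actions are *keep*, which does nothing, and *flip*. Observations are blank and rewards are zero unless stated otherwise.

1. At step $t\in[k]$, flipping negates $x$ if $j=t$. These $k$ actions select a string $s\in\{\pm1\}^k$ and lead to the state $(j,s_j)$.
2. At step $k+1$ the action is ignored. The environment draws $j'\in[k]$, $\xi\in\mathcal K$ and $\nu\in[W]$ uniformly and independently. It forms $i\in[k]^k$ by setting $i_{j'}=j$ and drawing the other entries uniformly and independently. It moves to $(j',\xi_{j'}s_j^\star x)$ and emits $\Gamma(i,\xi,\nu)$.
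3. At step $k+1+t$, for $t\in[m]$, flipping in state $(j,x)$ multiplies $x$ by $\gamma_{t,j}$. These actions select a codeword $w\in\mathcal K$. The last observation is the final sign $x$, and the reward is $(1+x)/2$.

Because the initial index is uniform, $(i,\xi,\nu)$ is uniform and independent of $j'$. The belief after step $k+1$ is therefore uniform on $\{(l,y_l):l\in[k]\}$, where
$$y_l=\xi_l\,s^\star_{i_l}s_{i_l}.$$
Every other belief is determined by $y$ and the learner's own actions.

For a passive learner, an episode thus has the following form. It chooses $s$, receives a token and $y$, chooses $w\in\mathcal K$, and receives a Bernoulli reward with mean $\frac12+\frac1{2k}\langle y,w\rangle$. Choosing $s=s^\star$ gives $y=\xi\in\mathcal K$, so the optimal value is $1$.

**Most strings reveal almost nothing.** Fix $s$ and let $\rho=\langle s,s^\star\rangle/k$. For nonempty $S$, the expectation of $\prod_{l\in S}y_l$ is $\rho^{|S|}$ if $S\in\mathcal K^\perp$, and zero otherwise. By Parseval's identity, the $\chi^2$-divergence of the law of $y$ from the uniform law is $\sum_{S\in\mathcal K^\perp}\rho^{2|S|}$.

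Let $\mathrm{TV}(s,s^\star)$ be the total variation distance between these two laws. If $|\rho|\le1/4$, then (8) gives $\mathrm{TV}(s,s^\star)\le e^{-k/20}$. For uniform $s^\star$, Hoeffding's inequality gives $\Pr(|\rho|>1/4)\le2e^{-k/32}$. Hence, for every fixed $s$,
$$\mathbb E_{s^\star}\mathrm{TV}(s,s^\star)\le3e^{-k/32}.\tag{9}$$

**Comparison with a null experiment.** Draw $s^\star$ and $\Gamma$ uniformly and independently. Suppose that the learner uses $T$ episodes, and count one run of its returned policy as episode $T+1$. We modify this experiment twice.

First, replace each token by one drawn uniformly from the tokens not yet seen. If we reveal $\Gamma$ only as it is needed, the two experiments can be coupled to agree until a value of $\nu$ repeats. A repeat has probability at most $(T+1)^2/W\le10^{-4}$.

Second, replace $y$ in each episode by an independent uniform vector, keeping the rule for the reward. Call this the null experiment. In it, the string $s^{(t)}$ chosen in episode $t$ is independent of $s^\star$. Couple the experiments maximally, one episode at a time. By (9), they disagree with probability at most
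$$\sum_{t\le T+1}\mathbb E_{\mathrm{null}}\mathrm{TV}(s^{(t)},s^\star)\le3(T+1)e^{-k/32}\le0.03.$$

In the null experiment, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{w\in\mathcal K}\langle y,w\rangle\le\sqrt{2km\log2}<0.6k.$$
So the expected reward of episode $T+1$ is below $0.8$ in the null experiment, and below $0.85$ in the original one. Some pair $(s^\star,\Gamma)$ therefore has expected suboptimality at least $0.15$. ∎

### D.2 Proof of Proposition 6.2

An environment is indexed by a password in $[2]^{H-1}$. All observations are blank, with one exception: if the first $H-1$ actions spell the password, the observation at step $H-1$ is a uniformly random sign. Only the last action is rewarded. After $+$, actions $1$ and $2$ pay $1$ and $0$. After $-$, they pay $0$ and $1$. After a blank, both pay $\frac12$. The optimal value is $1$.

Let $\varphi(\tau)$ be the indicator vector of the most recent observation, treating the empty history as blank. This representation does not depend on the password. Before stage $H$, every open-loop plan has value $\frac12$ at every possible history. At stage $H$, its value is a function of the most recent observation. So all open-loop values are linear in $\varphi$.

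Draw the password uniformly. Until the learner enters it, the learner's feedback does not depend on it. The password therefore appears in the $T$ training episodes or in one run of the returned policy with probability at most $(T+1)2^{-(H-1)}$. An episode without the password pays $\frac12$, so the expected value of the returned policy is at most $\frac12+(T+1)2^{-H}$. ∎
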